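\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Ic}{{\cal I}}
\newcommand{\Jc}{{\cal J}}
\newcommand{\Nc}{{\cal N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\safe}{\mathrm{s}}

\begin{document}
\title{Blind User Association with Queues: the Square Root\\ of the Spare Capacity Sets the Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the blind association of traffic to Access Points (APs) when unserved traffic stays in the AP queues. The cost is the total backlog over $T$ slots. The benchmark is the best periodic association in hindsight, which need not be stable. Traffic is splittable, bounded and adversarial, and the demand of each time frame could be served with a fraction $\eps$ of capacity to spare. We give an algorithm with regret $O(T^{1-\sqrt\eps/23})$ when the network, the frame length, the number of time zones and $\eps$ are fixed. We then show that the order $\sqrt\eps$ is optimal. The lower bound holds in every network in which two APs can each be saturated by private traffic and are the only servers of three locations whose rate ratios are not all equal. There, for small $\eps$, every blind controller has regret $\Omega(T^{1-C\sqrt\eps})$, where $C$ depends on the network. Buffers obey the same law: keeping all backlogs below a large $B$ costs an average regret of $B^{-\Theta(\sqrt\eps)}$. In these networks, bounded queues and vanishing average regret are each attainable, but not together.
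\end{abstract}

\section{Introduction}\label{sec:intro}

In a dense wireless network most users can be served by several Access Points (APs), at rates that depend on where they are. The association of traffic to APs decides which queues grow, and hence how long the traffic waits. It often has to be chosen before the demand is known, and the demand follows daily patterns only approximately.

Chatzieleftheriou, Destounis, Paschos and Koutsopoulos \cite{source} formulated this task as Online Convex Optimization (OCO). Their benchmark, Optimal Periodic Static (OPS), picks in hindsight one association for each time zone of the day, and their algorithm PerOnE has regret of order $\sqrt T$ against it. They charge each slot a function of the AP loads in that slot, such as the delay of a queue in steady state. An overload is therefore forgotten when its slot ends.

Their experiments point to a harder regime. On their traffic trace, the optimum of each slot never exceeds the load threshold, while OPS exceeds it hundreds or thousands of times \cite[Table II]{source}. The demand can always be served, but the periodic benchmark overloads some APs. The excess traffic waits in a queue and affects later slots. In this work we charge the controller and the benchmark for their actual backlogs, and we ask whether a blind controller can still match the benchmark.

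It can, but in the worst case only slowly. When rates depend on location, the association with the smallest mean backlog may pass a backlog back and forth between two APs and enlarge it at every pass. A controller without regret has to follow it through these rare and long excursions. We quantify this effect in terms of the spare capacity $\eps$.

\subsection{Contributions}
We assume that traffic is splittable and bounded, and that the demand of each frame of $W$ slots could be served with AP loads at most $1-\eps$.
\begin{itemize}
\item We design PerGuard, a blind algorithm whose backlog regret against every periodic association is $O(T^{1-\sqrt\eps/23})$. The exponent is the same for all networks, frame lengths and numbers of zones. The hidden constant depends on them and on $\eps$.
\item We prove a lower bound $\Omega(T^{1-C\sqrt\eps})$, for small $\eps$, in every network that contains an overlapping pair of APs (defined in Section \ref{sec:lower}). The minimax regret in these networks is thus $T^{1-\Theta(\sqrt\eps)}$. If $\eps$ varies with $T$, sublinear regret is possible in them exactly when $\eps\log^2T\to\infty$.
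\item For the same networks and small $\eps$, we show that a large backlog limit $B$ forces an average regret of $B^{-\Theta(\sqrt\eps)}$ over long horizons. Any controller that guarantees bounded queues has linear worst-case regret.
\end{itemize}

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:model} and \ref{sec:regret} define the model and the regret. Section \ref{sec:algo} presents PerGuard, and Section \ref{sec:lower} presents the lower bound. The main proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{User association.}
The work \cite{kim} minimizes convex functions of the AP loads under stationary traffic. The authors of \cite{source} take these costs to adversarial traffic and introduce the periodic benchmark. Handover costs are added to online association in \cite{kalntis}. Neither online formulation carries backlog from slot to slot.

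\textbf{Adversarial queueing.}
Window constraints on an adversary are standard \cite{borodin, neely}. Under such constraints, the Tracking Algorithm \cite{andrews, liangNUM} keeps queues bounded by replaying past optimal decisions. We use a blind version of it as a component. Stability and utility under bandit feedback are treated in \cite{huang, dai}. For unrelated machines with extra speed, \cite{chadha} gives a flow time within a constant factor of the optimum. These results do not make the gap in average backlog vanish.

\textbf{Regret in queue length.}
Cumulative queue length regret is studied in \cite{stahlbuhk} for stochastic channels. For adversarial inputs, \cite{liangQ} bounds the backlog difference at the horizon, and \cite{krishnakumar, lee} bound the largest difference over the horizon. A sublinear bound of either kind still allows a large gap in average backlog.

\textbf{OCO with memory.}
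Regret bounds for costs with memory typically assume that the memory is finite \cite{arora, anava}, that switching costs are bounded \cite{blum}, or that the benchmark is strongly stable \cite{agarwal}. None of these holds for our benchmark. We borrow the use of long epochs from \cite{arora}. Moving gradually to a fallback, starting from a very small weight, is familiar from randomized ski rental \cite{karlin} and from \cite{kapralov}. Our lower bound resembles the instability examples of \cite{kumar}, in which a backlog grows as it alternates between stations. Here the growth is caused by an optimal controller.

To our knowledge, this is the first sublinear bound on cumulative backlog regret for adversarial association without a stability assumption on the benchmark, and the first proof that its exponent must depend on the spare capacity.

\section{System model and problem formulation}\label{sec:model}

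\textbf{Basic definitions.}
We write $[x]^+=\max\{x,0\}$. This operation, inequalities, and the addition of a scalar all act on vectors componentwise. Table \ref{table:notation} lists the main notation.

\begin{table}[t]
\centering
\begin{tabular}{|r|l||r|l|}
\hline
$\Ic$ & Set of locations $i$ & $\Jc$ & Set of APs $j$, with $m=|\Jc|$\\ \hline
$\lambda_i(t)$ & Traffic at $i$ in slot $t$ & $\pi_{ji}$ & Fraction of $\lambda_i$ served by $j$\\ \hline
$a_{ji}$ & Airtime per unit of traffic & $\rho_j$, $Q_j$ & Load and backlog of AP $j$\\ \hline
$W$ & Frame length & $\eps$ & Spare capacity\\ \hline
$L$ & Peak load & $\sigma$ & $3LW$\\ \hline
$K$ & Number of zones & $T$, $B$ & Horizon and backlog limit\\ \hline
\end{tabular}
\caption{Notation table}
\label{table:notation}
\end{table}

\textbf{Model components.}
As in \cite{source}, location $i\in\Ic$ can be served by a nonempty set $\Nc^i\subseteq\Jc$ of APs, and $\Nc_j$ is the set of locations that AP $j$ can serve. One unit of traffic at $i$ needs $a_{ji}>0$ slots of airtime at $j\in\Nc^i$, so $a_{ji}$ is inversely proportional to the transmission rate. An association $\pi$ gives each location a probability vector $(\pi_{ji})_{j\in\Nc^i}$. The set of associations is $\Omega$.

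\textbf{AP load and backlog.}
Under a traffic vector $\lambda\ge0$, the load of AP $j$ is $\rho_j(\pi,\lambda)=\sum_{i\in\Nc_j}a_{ji}\lambda_i\pi_{ji}$. With $\rho(t)=\rho(\pi(t),\lambda(t))$, the backlogs evolve as
\begin{equation}\label{eq:queue}
Q(0)=0,\qquad Q(t)=[Q(t-1)+\rho(t)-1]^+ .
\end{equation}
Backlog is measured in airtime, so it does not depend on the order of service.

\textbf{Cost function.}
The cost is $\sum_{t=1}^T\|Q(t)\|_1$. It equals the total waiting time of the traffic, with each piece of traffic weighted by its airtime.

\textbf{Location traffic.}
Time is divided into consecutive frames of $W$ slots, and the traffic is zero after slot $T$. Each location has a peak rate $\bar\lambda_i>0$. A traffic sequence is \emph{$(W,\eps)$-admissible}, for $\eps\in(0,1)$, if every frame ${\cal F}$ has an association $y\in\Omega$ such that
\begin{equation}\label{eq:adm}
\sum_{t\in{\cal F}}\lambda_i(t)\le W\bar\lambda_i\quad\forall i,
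\qquad\qquad
\sum_{t\in{\cal F}}\rho_j(y,\lambda(t))\le(1-\eps)W\quad\forall j .
\end{equation}
The association $y$ may change arbitrarily between frames. For $W=1$, the second condition says that every slot is feasible for the load threshold $1-\eps$. A $(1,\eps)$-admissible sequence is $(W,\eps)$-admissible for all $W$: at each location, average the associations of the slots with weights $\lambda_i(t)$. We put
\[
m=|\Jc|,\qquad L=\max\Big\{1,\ \max_j\sum_{i\in\Nc_j}a_{ji}\bar\lambda_i\Big\},\qquad \sigma=3LW .
\]
No load in a single slot exceeds $LW\le\sigma$.

\section{The periodic benchmark and backlog regret}\label{sec:regret}

\textbf{Blind controllers.}
A blind controller knows the network and the parameters $\bar\lambda,W,\eps,T$. It chooses $\pi(t)$ from $\lambda(1),\dots,\lambda(t-1)$, possibly at random. In particular, it may react to the backlogs.

\textbf{Regret against OPS.}
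Each slot $t$ belongs to a known time zone $k(t)\in\{1,\dots,K\}$. A periodic association $x=(x[1],\dots,x[K])\in\Omega^K$ uses $x[k(t)]$ in slot $t$. Let $\cost(x)$ be the cost of the backlogs that $x$ itself produces through \eqref{eq:queue}. The regret of a controller $A$ is
\[
\Reg_A(T)=\cost(A)-\min_{x\in\Omega^K}\cost(x).
\]
The minimizer is the counterpart of OPS for our cost. We impose no load constraint on it. Backlog crosses zone boundaries, so the minimization does not split into one problem per zone.

\textbf{Backlog regret vs.\ load regret.}
A small regret in the load costs of \cite{source} does not give a small backlog regret. Let two APs share one location. Let the first be nearly saturated by other traffic, and let the second be able to serve the whole location. PerOnE starts from an even split and has steps of order $T^{-1/2}$. It overloads the first AP by a constant for order $\sqrt T$ slots, which costs order $T$. The benchmark has no backlog at all.

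\begin{problem}[Blind association with queues]
For $B\in[1,\infty]$, determine
\[
\Reg^*(T,B)=\inf_A\ \sup_{\lambda}\ \E\,\Reg_A(T).
\]
The supremum is over $(W,\eps)$-admissible sequences. The infimum is over blind controllers that keep every $Q_j(t)$ at most $B$ on all such sequences. For $B=\infty$ this is the usual minimax regret.
\end{problem}

\section{Online User Association Algorithm\\ with No Backlog Regret}\label{sec:algo}

\subsection{A safe association}

We first adapt the tracking idea of \cite{andrews, liangNUM} to blind decisions. The safe association $\pi^\safe(t)$ equals a fixed $\pi^b\in\Omega$ during frame $b$, with $\pi^1$ arbitrary. After frame $b$, it finds by linear programming an association $y^b$ that satisfies \eqref{eq:adm} for that frame, and sets
\begin{equation}\label{eq:track}
\pi^{b+1}_{ji}=(1-\kappa_i)\pi^b_{ji}+\kappa_i y^b_{ji},
\qquad \kappa_i=\frac{1}{W\bar\lambda_i}\sum_{t\in\text{frame }b}\lambda_i(t)\in[0,1].
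\end{equation}
Let $\rho^\safe(t)$ be its load. Its backlog on APs of speed $1-\eps$ would be
\[
G(0)=0,\qquad G(t)=[G(t-1)+\rho^\safe(t)-1+\eps]^+ .
\]
In Appendix \ref{app:safe} we prove:
\begin{lemma}\label{lem:safe}
On every $(W,\eps)$-admissible sequence, $G_j(t)\le\sigma$ for all $j$ and $t$.
\end{lemma}

\subsection{PerGuard: guarded learning of a periodic association}

A learned association can build a large backlog. PerGuard therefore gives a share of the traffic to the safe association and raises this share as the damage grows. For an accuracy $\beta\in(0,1]$, its parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\gamma=\frac{\sqrt\eps}{3},\qquad
M=\Big\lceil \frac{36\,m\sigma}{\eps^{2}\beta^{4+1/\gamma}}\Big\rceil,\qquad
S_0=m\sigma M,\qquad \bar S=S_0\beta^{-1/\gamma},\\
B_\beta=3\sqrt{\bar S},\qquad F=\Big\lceil\frac{B_\beta}{\eps\beta}\Big\rceil .
\end{gathered}
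\end{equation}
Time is divided into epochs of $M$ slots. Inside an epoch we number the slots $t=1,\dots,M$, and write $x(t)\in\Omega$ for the association that the learner proposes.

\textbf{Committed cost.}
The controller simulates the queues that the proposals would produce from an empty start:
\[
Y(0)=0,\qquad Y(t)=[Y(t-1)+\rho(x(t),\lambda(t))-1]^+ .
\]
If all traffic stopped after slot $t$, these queues would eventually incur the cost
\[
\Gamma_t=\sum_{u<t}\|Y(u)\|_1+\sum_{j}\sum_{u\ge0}[Y_j(t)-u]^+ .
\]
This committed cost is nondecreasing in $t$, and $\Gamma_0=0$. We put $S_t=\min\{\bar S,\,S_0+\Gamma_t\}$.

\textbf{The guard.}
Let $\mu(s)=\min\{1,(s/\bar S)^\gamma\}$, so that $\mu(S_0)=\beta$. Define the shares
\[
\delta_t=\mu(S_{t-1}),\qquad
\psi_t=\min\Big\{1,\ \max\Big\{\beta,\ 1-\frac tF,\ \frac{t+2F-M}{F}\Big\}\Big\}.
\]
The first reacts to the committed cost. The second fades each epoch in and out. The controller plays
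\begin{equation}\label{eq:play}
\pi(t)=(1-\psi_t)\big[(1-\delta_t)\,x(t)+\delta_t\,\pi^\safe(t)\big]+\psi_t\,\pi^\safe(t).
\end{equation}
In Appendix \ref{app:guard} we prove:
\begin{lemma}\label{lem:guard}
Let the traffic be $(W,\eps)$-admissible, and let \eqref{eq:play} be used in every epoch, with arbitrary proposals. Then $Q_j(t)\le B_\beta$ at all times, and in every epoch
\[
\sum_{t=1}^M\|Q(t)\|_1\le\sum_{t=1}^M\|Y(t)\|_1+8\beta m\sigma M .
\]
\end{lemma}

The intuition for $\gamma$ is as follows. While a simulated backlog of size $b$ doubles, the share $\delta$ grows by about $\gamma\delta$. This leaves about $\gamma\delta b$ of work to the safe association, which clears it at rate $\eps\delta$, at a cost of about $\gamma^2\delta b^2/\eps$. Meanwhile the safe share saves about $\delta b^2$. The saving covers the cost when $\gamma$ is a small multiple of $\sqrt\eps$.

\textbf{Learning across epochs.}
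For $x\in\Omega^K$, let $f_e(x)$ be the value of $\sum_{t\le M}\|Y(t)\|_1$ when $x$ is proposed throughout epoch $e$. This function is known at the end of the epoch. PerGuard runs online gradient descent \cite{zinkevich} on these functions. Subgradients and projections refer to the Euclidean norm
\begin{equation}\label{eq:norm}
\|x\|^2=\sum_{k=1}^K\sum_{j\in\Jc}\sum_{i\in\Nc_j}a_{ji}\bar\lambda_i\,x_{ji}[k]^2 .
\end{equation}

\begin{algorithm}[t]
\caption{Periodic Guarded association (PerGuard)}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Network, peak rates $\bar\lambda$, time zones, $W$, $\eps$, accuracy $\beta$
\ENSURE An association for every slot
\STATE Set the parameters \eqref{eq:param} and choose any $x^1\in\Omega^K$
\FOR{epoch $e=1,2,\dots$}
\FOR{slot $t=1,\dots,M$ of the epoch}
\STATE Let $x(t)=x^e[k]$, where $k$ is the zone of this slot, and play \eqref{eq:play}
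\STATE Observe the traffic and update $Y(t)$ and $S_t$
\STATE If a frame has ended, update $\pi^\safe$ by \eqref{eq:track}
\ENDFOR
\STATE Let $x^{e+1}$ be the projection of $x^e-\frac{\sqrt{K/e}}{2M^2}\nabla f_e(x^e)$ on $\Omega^K$
\ENDFOR
\end{algorithmic}
\label{algo}
\end{algorithm}

\begin{theorem}[PerGuard has no regret]\label{thm:upper}
Let $B_0=19m\sigma/\eps$ and $T_0=K(37m\sigma/\eps^2)^3$. On every $(W,\eps)$-admissible sequence, Algorithm \ref{algo} keeps all backlogs at most $B_0\beta^{-5/\sqrt\eps}$ and has regret at most
\[
m\sigma\big(8\beta T+2\sqrt{KM^3T}\big).
\]
In particular, for $T\ge T_0$ and $B_0\le B\le\infty$,
\[
\Reg^*(T,B)\le10\,m\sigma\,T\,\max\Big\{\Big(\frac{T_0}{T}\Big)^{\sqrt\eps/23},\ \Big(\frac{B_0}{B}\Big)^{\sqrt\eps/5}\Big\}.
\]
\end{theorem}
The proof is in Appendix \ref{app:upper}.

\textbf{Remark 1.} The locations enter the bound only through the peak load $L$. Refining the spatial grid at fixed $L$ does not weaken it.

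\textbf{Remark 2.} Lemma \ref{lem:guard} allows arbitrary proposals, and $Y$ is at most the backlog that the proposals would produce without restarts. The guard can thus be wrapped around any blind rule, such as a traffic predictor. On admissible traffic it bounds the backlogs by $B_\beta$ and adds at most $8\beta m\sigma$ to the long-run average cost of the rule.

\section{Limits of Blind Association}\label{sec:lower}

Two APs, say $1$ and $2$, form an \emph{overlapping pair} if:
\begin{itemize}
\item each $j\in\{1,2\}$ has a private location $i$, with $\Nc^i=\{j\}$ and $a_{ji}\bar\lambda_i\ge1$;
\item three shared locations have $\Nc^i=\{1,2\}$, and their ratios $a_{1i}/a_{2i}$ are not all equal.
\end{itemize}
Unequal ratios are to be expected under path loss, since different locations lie at different relative distances from the two APs. The rest of the network is arbitrary.

\begin{theorem}[Lower bound]\label{thm:lower}
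Suppose that the network contains an overlapping pair. There are constants $c,C,\eps_0>0$, depending only on the airtimes and peak rates of its five locations, such that for all $\eps\in(0,\eps_0]$, all $W$ and $K$, all $T\ge C/\sqrt\eps$ and all $B\in[1,\infty]$,
\[
\Reg^*(T,B)\ge c\,T\,\min\{T,B\}^{-C\sqrt\eps}.
\]
\end{theorem}
The proof is in Appendix \ref{app:lower}. It uses only static benchmarks and traffic that is feasible in every slot.

\textbf{Why a good controller enlarges its backlog.}
Suppose that one AP has a backlog $b$ and is likely to stay nearly saturated for about $Hb$ slots, where $H$ is large. It then pays to send shared traffic to the other AP, even at a worse rate, until only about $b/H$ remains. The backlog has now moved, and it has grown by a constant factor. With some probability the situation repeats with the roles exchanged. We choose this probability so that moving is always optimal, and the expected cost of successive stages then decays by a factor of only $1-O(1/H)$. The remainder $b/H$ can last for $Hb$ slots only if $1/H^2$ is at least of order $\eps$. This gives $1/H\approx\sqrt\eps$.

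\begin{corollary}\label{cor}
Fix $W$, $K$ and a network with an overlapping pair.
\begin{enumerate}
\item For fixed $\eps\le\eps_0$, $\Reg^*(T,\infty)=T^{1-\Theta(\sqrt\eps)}$ for all large $T$.
\item For fixed $\eps\le\eps_0$ and all large $B$, both the lower and the upper limit of $\Reg^*(T,B)/T$ as $T\to\infty$ are $B^{-\Theta(\sqrt\eps)}$.
\item If $\eps=\eps_T$ depends on the horizon, then $\Reg^*(T,\infty)=o(T)$ if and only if $\eps_T\log^2T\to\infty$.
\end{enumerate}
The constants in $\Theta(\cdot)$ depend only on the network.
\end{corollary}
\begin{proof}
The first two claims combine Theorems \ref{thm:upper} and \ref{thm:lower}. If $\eps_T\log^2T\to\infty$, then $T_0=O(\log^{12}T)$ and $(T_0/T)^{\sqrt{\eps_T}/23}\to0$. Otherwise $\eps_T\le a/\log^2T$ along a subsequence, for some $a>0$. Traffic that is admissible with spare capacity $a/\log^2T$ is then also admissible with $\eps_T$. Theorem \ref{thm:lower} gives regret at least $ce^{-C\sqrt a}\,T$ for large $T$ in the subsequence.
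\end{proof}

\section{Conclusions}

When backlog is carried over and the traffic is admissible, a blind controller can match the average backlog of the best periodic association. In networks with an overlapping pair and little spare capacity, the worst-case gap closes as a power $\Theta(\sqrt\eps)$ of both the horizon and the backlog limit. Our upper and lower bounds have different constants in front of $\sqrt\eps$, and the exact constant remains open. So do the optimal rate in networks without an overlapping pair, and the same question for the delay of unsplittable flows.

\appendices

\section{Proof of Lemma \ref{lem:safe}}\label{app:safe}

Fix $j$ and put $V_b=W\sum_ia_{ji}\bar\lambda_i\pi^b_{ji}\in[0,LW]$. By \eqref{eq:track}, $\kappa_i\pi^b_{ji}=\kappa_iy^b_{ji}+\pi^b_{ji}-\pi^{b+1}_{ji}$. Multiply by $Wa_{ji}\bar\lambda_i$, sum over $i$ and use \eqref{eq:adm}:
\[
\sum_{t\in\text{frame }b}\big(\rho^\safe_j(t)-1+\eps\big)\le V_b-V_{b+1}.
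\]
Now $G_j(t)=\max_{0\le s\le t}\sum_{u=s+1}^t(\rho^\safe_j(u)-1+\eps)$. An interval consists of consecutive whole frames and at most two partial frames. The whole frames contribute at most $LW$ together, and each partial frame at most $LW$. \hfill$\square$

\section{Proof of Lemma \ref{lem:guard}}\label{app:guard}

The choice of $M$ in \eqref{eq:param} gives $M\ge\sigma$, $\beta M\ge36$ and $B_\beta\le\eps\beta^2M/2$. Hence $B_\beta\le F\le\beta M$. Put $\tau=M-F$. Then
\begin{equation}\label{eq:psi}
\psi_0=1,\quad \psi_t=1\ \text{ for } t\ge\tau,\quad
|\psi_t-\psi_{t-1}|\le\frac1F\le\frac{\eps\psi_t}{B_\beta},\quad
\sum_{t=1}^M\psi_t\le\beta M+3F\le4\beta M .
\end{equation}
We use the time index of the epoch throughout, so $Q(0)$ and $G(0)$ are the values inherited from the previous epoch.

Since $\sum_{u\ge0}[y-u]^+\ge y^2/2$ for $y\ge0$, we have $\|Y(t-1)\|_2^2\le2\Gamma_{t-1}$. One slot adds at most $\sigma$ to each queue. By the Cauchy--Schwarz inequality and $m\sigma^2\le S_0$,
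\begin{equation}\label{eq:Y}
\|Y(t)\|_2\le\sqrt{2\Gamma_{t-1}}+\sigma\sqrt m\le\sqrt{3S_{t-1}}\qquad\text{whenever }S_{t-1}<\bar S .
\end{equation}

\textbf{Step 1: an upper bound on the real backlog.}
Let $\Delta_t=\delta_{t+1}-\delta_t\ge0$. Define the work left to the safe association by
\[
Z(1)=0,\qquad U(t)=[Z(t)-\eps\delta_t]^+,\qquad Z(t+1)=U(t)+\Delta_tY(t).
\]
With $\delta_0=\delta_1$ and $U(0)=0$, put
\[
\tilde Q(t)=(1-\delta_t)Y(t)+\delta_tG(t)+U(t).
\]
Let $\tilde\rho(t)$ be the load of $(1-\delta_t)x(t)+\delta_t\pi^\safe(t)$. Since $\delta_t\ge\delta_{t-1}$,
\[
\tilde Q(t-1)\le(1-\delta_t)Y(t-1)+\delta_tG(t-1)+Z(t).
\]
Add $\tilde\rho(t)-1$ and use the recursions for $Y$ and $G$:
\begin{equation}\label{eq:super}
\tilde Q(t-1)+\tilde\rho(t)-1\le(1-\delta_t)Y(t)+\delta_tG(t)+Z(t)-\eps\delta_t\le\tilde Q(t).
\end{equation}

We have $U(t)\le\sum_{u<t}\Delta_uY(u)$. The weights $1-\delta_t$ and $\Delta_u$, $u<t$, sum to at most one, and \eqref{eq:Y} applies to every term with positive weight. With Lemma \ref{lem:safe}, this gives $\tilde Q_j(t)\le\sqrt{3\bar S}+\sigma\le B_\beta$. We claim that
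\begin{equation}\label{eq:real}
Q(t)\le(1-\psi_t)\tilde Q(t)+\psi_tG(t),\qquad t=0,\dots,M .
\end{equation}
At $t=0$ this says $Q(0)\le G(0)$. It is true in the first epoch, and in later epochs it is \eqref{eq:real} at the end of the previous epoch. Suppose that \eqref{eq:real} holds at $t-1$. By \eqref{eq:psi}, replacing $\psi_{t-1}$ with $\psi_t$ changes each component of its right side by at most $\eps\psi_t$. Therefore
\[
Q(t-1)+\rho(t)-1\le(1-\psi_t)\big(\tilde Q(t-1)+\tilde\rho(t)-1\big)+\psi_t\big(G(t-1)+\rho^\safe(t)-1+\eps\big).
\]
By \eqref{eq:super}, this is at most the right side of \eqref{eq:real}, which is nonnegative. The claim follows. It gives $Q_j(t)\le B_\beta$ and, with \eqref{eq:psi},
\begin{equation}\label{eq:fade}
\sum_{t=1}^M\|Q(t)\|_1\le\sum_{t=1}^\tau\|\tilde Q(t)\|_1+4\beta S_0 .
\end{equation}

\textbf{Step 2: the cost of the work left to the safe association.}
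Let
\[
I=\int_0^{S_\tau}\mu(s)\,ds=\frac{S_\tau\mu(S_\tau)}{1+\gamma}\ge\frac34S_\tau\mu(S_\tau).
\]
Since $\Delta_u=\mu(S_u)-\mu(S_{u-1})$, inequality \eqref{eq:Y} gives
\begin{equation}\label{eq:Z}
\|Z(t+1)\|_2\le\sum_{u\le t}\Delta_u\sqrt{3S_{u-1}}\le\int_0^{S_t}\sqrt{3s}\,\mu'(s)\,ds\le2\gamma\,\delta_{t+1}\sqrt{3S_t}.
\end{equation}
The definitions of $U$ and $Z$ imply
\begin{align*}
\|U(t)\|_2^2&\le\|Z(t)\|_2^2-2\eps\delta_t\|U(t)\|_1,\\
\|Z(t+1)\|_2^2&\le\|U(t)\|_2^2+2\Delta_t\langle Z(t+1),Y(t)\rangle .
\end{align*}
Put $\Phi_t=\|Z(t)\|_2^2/(2\eps\delta_t)$. From $\delta_{t+1}\ge\delta_t$, \eqref{eq:Y} and \eqref{eq:Z} we get
\[
\Phi_{t+1}\le\Phi_t-\|U(t)\|_1+\frac{6\gamma}{\eps}\,\Delta_t\sqrt{S_{t-1}S_t}.
\]
In the variable $\log s$, the measure $\mu'(s)\,ds$ has an increasing density on $[S_{t-1},S_t]$. The mean of $\log s$ is thus at least the midpoint of its range, and Jensen's inequality gives
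\[
\Delta_t\sqrt{S_{t-1}S_t}\le\int_{S_{t-1}}^{S_t}s\,\mu'(s)\,ds=\gamma\int_{S_{t-1}}^{S_t}\mu(s)\,ds .
\]
Summing over $t$, with $\Phi_1=0$,
\begin{equation}\label{eq:U}
\sum_{t=1}^\tau\|U(t)\|_1\le\frac{6\gamma^2}{\eps}\,I=\frac23I .
\end{equation}

\textbf{Step 3: the saving.}
Let $A_t=\sum_{u\le t}\|Y(u)\|_1$. Since $Y(t)\le[Y(t-1)-1]^++\sigma$, we have $A_t\le\Gamma_{t-1}+S_0$, and so $\mu(A_t)\le\delta_t$.

We also have $A_M\ge S_\tau-S_0$. To see this, let $t\le\tau$ be the first index with $S_t=S_\tau$. The case $t=0$ is trivial. Otherwise $S_{t-1}<\bar S$, and \eqref{eq:Y} gives $Y_j(t)\le F\le M-t$. As $Y_j(t+u)\ge[Y_j(t)-u]^+$, the whole committed cost is incurred within the epoch. Thus $A_M\ge\Gamma_t\ge S_\tau-S_0$.

These two facts and the monotonicity of $\mu$ give
\begin{align}
\sum_{t=1}^\tau(1-\delta_t)\|Y(t)\|_1
&\le\sum_{t=1}^M\big(1-\mu(A_t)\big)(A_t-A_{t-1})\nonumber\\
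&\le A_M-\int_0^{A_M}\mu(s)\,ds\le A_M-I+S_0\mu(S_\tau).\label{eq:save}
\end{align}

\textbf{Step 4: the total.}
By Lemma \ref{lem:safe}, $\sum_{t=1}^\tau\delta_t\|G(t)\|_1\le S_0\mu(S_\tau)$. Adding \eqref{eq:U} and \eqref{eq:save},
\[
\sum_{t=1}^\tau\|\tilde Q(t)\|_1\le A_M+\mu(S_\tau)\Big(2S_0-\frac{S_\tau}{4}\Big).
\]
The last term is positive only if $S_\tau<8S_0$, and then $\mu(S_\tau)\le8^\gamma\beta\le2\beta$. So it is at most $4\beta S_0$. With \eqref{eq:fade}, the epoch costs at most $A_M+8\beta S_0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We have $M\le37m\sigma\eps^{-2}\beta^{-4-1/\gamma}$. Hence $B_\beta\le B_0\beta^{-2-1/\gamma}\le B_0\beta^{-5/\sqrt\eps}$, and Lemma \ref{lem:guard} gives the backlog bound.

We use the following form of the guarantee for online gradient descent \cite[Theorem 3.1]{hazan}. On a closed convex set of Euclidean diameter at most $D$, with convex costs whose subgradients have norm at most $\Lambda$, the steps $D/(\Lambda\sqrt e)$ give regret at most $\frac32D\Lambda\sqrt n$ after any number $n$ of rounds.

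In the norm \eqref{eq:norm}, $\Omega^K$ has diameter at most $D=\sqrt{KmL}$. Each $Y_j(t)$ is a maximum of affine functions of $x$, so $f_e$ is convex on the whole space. The traffic of location $i$ in an epoch is at most $(M+2W)\bar\lambda_i\le2M\bar\lambda_i$. A change in one load affects at most $M$ backlogs of the epoch, each by at most the size of the change. Therefore
\[
|f_e(x)-f_e(x')|\le2M^2\sum_{j,i}a_{ji}\bar\lambda_i\max_k\big|x_{ji}[k]-x'_{ji}[k]\big|\le2M^2\sqrt{mL}\,\|x-x'\|,
\]
and we take $\Lambda=2M^2\sqrt{mL}$. Over the $\lfloor T/M\rfloor$ complete epochs, for every $x\in\Omega^K$,
\[
\sum_ef_e(x^e)\le\sum_ef_e(x)+3mL\sqrt{KM^3T}\le\cost(x)+m\sigma\sqrt{KM^3T}.
\]
The second step holds because emptying the queues at the start of each epoch can only lower the cost of $x$. Lemma \ref{lem:guard} adds at most $8\beta m\sigma T$. An incomplete last epoch costs at most $mB_\beta\min\{M,T\}\le m\sqrt{M^3T}$. This proves the regret bound.

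For the last claim, let $\beta$ be the maximum that appears in it. Then $B_0\beta^{-5/\sqrt\eps}\le B$. Since $14+3/\gamma\le23/\sqrt\eps$, we also have $KM^3\le T_0\beta^{-12-3/\gamma}\le\beta^2T$. The regret is thus at most $10m\sigma\beta T$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct a random $(1,\eps)$-admissible sequence, independent of the controller, on which the expected regret against static associations is large. This suffices for all $W$ and $K$. Only the five locations of the pair send traffic. All constants, including those in $O(\cdot)$, depend only on these locations, and $c>0$ may change from line to line. The parameter $H$ will be a constant times $\eps^{-1/2}$, so by choosing $\eps_0$ small we may assume that $H$ exceeds any given constant.

\textbf{Step 1: units.}
Let $r_i=a_{1i}/a_{2i}$. Name the shared locations so that $r_{i_1}\ge r_{i_0}\ge r_{i_2}$, and put $g=\sqrt{r_{i_1}/r_{i_2}}>1$. For $j\in\{1,2\}$, let $\bar j$ be the other AP. Choose $w_1,w_2>0$ with $w_1/w_2=\sqrt{r_{i_1}r_{i_2}}$, and let $w=\min\{w_1,w_2\}$. We can then choose the unit of traffic at each shared location so that:
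\begin{itemize}
\item a unit at $i_j$ needs airtime $w_{\bar j}$ at AP $\bar j$ and $gw_j$ at AP $j$, for $j=1,2$;
\item a unit at $i_0$ needs airtime $w_2$ at AP $2$ and $g'w_1$ at AP $1$, where $1/g\le g'\le g$.
\end{itemize}
Scale $w_1,w_2$ down so that $4g$ units per slot at every shared location respect the peak rates and together put a load of at most $1/2$ on either AP. In particular, $gw_j\le1/2$.

The reference association $\pi^\circ$ sends $i_1$ and $i_0$ to AP $1$, and $i_2$ to AP $2$. Its loads and backlogs are $\rho^\circ$ and $Q^\circ$. Put
\[
h=g\Big(1-\frac{2g+1}{H}\Big),\qquad q=\frac{1-4/H}{gh},\qquad b_n=h^n,\qquad \ell_n=\lceil b_n\rceil\le2b_n .
\]
For large $H$ we have $\sqrt g\le h\le g$, $q\ge1/(2g^2)$ and $qh\le1/g$. Define $\theta$ by $qh^2=h^{-\theta}$. As $qh^2=(1-4/H)(1-(2g+1)/H)$,
\begin{equation}\label{eq:theta}
0<\theta=O(1/H),\qquad q^n=b_n^{-2-\theta}.
\end{equation}

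\textbf{Step 2: an episode.}
Fix an integer $N\ge1$, to be chosen in Step 5. An episode starts with $Q^\circ=0$. It consists of a seed slot, between $1$ and $N$ stages, and a drain.

\emph{Seed.} A fair coin picks an AP $j$. Location $i_j$ sends $2$ units and $i_{\bar j}$ sends $4g$ units. The private load is $1+w_j-2gw_j$ at $j$ and zero at $\bar j$. After this slot, $Q^\circ_j=w_jb_0$ and $Q^\circ_{\bar j}=0$. Stage $1$ follows.

\emph{Stage $n$.} One AP is the source and the other is the sink. The AP picked in the seed is the source of stage $1$, and the roles alternate. Write $j$ for the sink. The stage lasts $\ell_n$ slots, over which $i_j$ sends $x_n=(1-2g/H)b_{n-1}$ units at a constant rate. The private loads are the constants for which $Q^\circ$ moves linearly to
\[
Q^\circ_j=w_jb_n,\qquad Q^\circ_{\bar j}=w_{\bar j}b_n/H .
\]
There is one exception. If $n=N$ and the sink is AP $1$, then $i_0$ sends the $x_N$ units instead of $i_1$, and the sink ends at $(g'/g)w_1b_N$. After a stage $n<N$, the next stage follows with probability $q$. Otherwise, and always after stage $N$, the drain follows.

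\emph{Drain.} Each AP $j$ draws an integer $D_j$. For $D_j$ slots it receives the constant private load that takes $Q^\circ_j$ linearly to zero, and then it receives nothing. The episode ends when both APs have finished.

Let $t_n$ be the last slot of stage $n$, and let $v_j$ be the last slot of the drain of AP $j$. We choose the drain lengths so that, given everything up to $t_n$, the sink $j$ and the source $\bar j$ of stage $n$ satisfy
\begin{equation}\label{eq:target}
w_{\bar j}\,\E[v_{\bar j}-t_n]=Hb_n,\qquad w_j\,\E[v_j-t_n]=(H-2)b_n/g .
\end{equation}
A length with prescribed mean $d$ is drawn from $\{\lfloor d\rfloor,\lceil d\rceil\}$.

After stage $N$, a fair coin picks a slow AP. The other AP drains in $\ell_N$ slots. The slow AP has mean length $2d^*-\ell_N$, where $d^*$ is the value of $\E[v-t_N]$ that \eqref{eq:target} requires of it. Then \eqref{eq:target} holds for $n=N$, and the slow length lies between $Hb_N$ and $O(Hb_N)$.

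For $n<N$, backward induction gives \eqref{eq:target} if the mean lengths $d_j,d_{\bar j}$ of the drain after stage $n$ solve
\begin{align*}
(1-q)\,w_{\bar j}d_{\bar j}&=Hb_n-q\big(w_{\bar j}\ell_{n+1}+(H-2)b_{n+1}/g\big),\\
(1-q)\,w_jd_j&=(H-2)b_n/g-q\big(w_j\ell_{n+1}+Hb_{n+1}\big).
\end{align*}
Here $qb_{n+1}=(1-4/H)b_n/g$, and both $qw_1\ell_{n+1}$ and $qw_2\ell_{n+1}$ are at most $b_n/g$. So the second right side lies in $[b_n/g,\,2b_n/g]$. The first lies between $(H-H/g^2-1/g)b_n$ and $Hb_n$, and is also at least $b_n/g$ for large $H$. Both means are therefore at least $2b_n$. As $1-q\ge1-1/g$, in all cases
\begin{equation}\label{eq:drain}
b_n\le D_1,D_2\le O(Hb_n).
\end{equation}

\textbf{Step 3: admissibility.}
All private loads above are nonnegative, by the scaling in Step 1 and by \eqref{eq:drain}. We give a feasible association for each slot.

In the seed, send all shared traffic to $\bar j$. The loads are at most $1-w_j$ and $1/2$.

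In stage $n$, send the shared traffic to the source. Over the stage, the source then has unused capacity
\[
w_{\bar j}(b_{n-1}-b_n/H-x_n)\ge w_{\bar j}b_n/H .
\]
The sink has unused capacity at least $w_j(gx_n-b_n)\ge w_jb_n/H$. In the exceptional stage this is multiplied by $g'/g\ge g^{-2}$. So both loads are at most $1-w/(2g^2H)$.

In a drain after stage $n$, both initial values of $Q^\circ$ are at least $wb_n/H$. By \eqref{eq:drain}, the loads are at most $1-c/H^2$.

Thus there is a constant $c_1$ such that every slot can be served with loads at most $1-c_1/H^2$. The private loads are below $1$, so they respect the peak rates. We set $H=\sqrt{c_1/\eps}$.

\textbf{Step 4: no blind controller beats $\pi^\circ$ on average.}
Let $s_j$ be the first slot of the episode with $Q^\circ_j>0$. For $t\in[s_j,v_j]$,
\[
Q^\circ_j(t)=\sum_{u=s_j}^t(\rho^\circ_j(u)-1),\qquad Q_j(t)\ge\sum_{u=s_j}^t(\rho_j(u)-1).
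\]
In the other slots of the episode $Q^\circ_j=0$. Put $p_j(u)=v_j-u+1$ for $u\in[s_j,v_j]$, and $p_j(u)=0$ otherwise. Summing over $t$, the cost of the controller in the episode exceeds that of $\pi^\circ$ by at least
\begin{equation}\label{eq:dual}
\sum_u\sum_{j=1}^2p_j(u)\big(\rho_j(u)-\rho^\circ_j(u)\big).
\end{equation}
We bound the conditional expectation of the term of each slot. The decision in a slot is independent of later coins. In a drain there is no shared traffic, and the term is zero.

Let $u$ be a slot of stage $n$, with sink $j$. By \eqref{eq:target}, each unit that the controller sends to the source contributes at least
\[
w_{\bar j}\,\E p_{\bar j}(u)-gw_j\,\E p_j(u)\ge Hb_n-(H-2)b_n-gw_j\ell_n\ge b_n .
\]
This also covers the exceptional stage, since $g'\le g$.

In the seed, let $y_j$ be the fraction of $i_j$ that the controller sends to $\bar j$. The controller is blind, so $y_1,y_2$ do not depend on the seed coin. If the coin picks $j$, then $p_{\bar j}=0$ and $\rho_j-\rho^\circ_j=w_j(4gy_{\bar j}-2gy_j)$. Also $w_j\E p_j=P_j$, where $P_j=Hb_1+w_j(1+\ell_1)\in[Hb_1,2Hb_1]$. The seed therefore contributes
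\[
\frac12\sum_{j}P_j(4gy_{\bar j}-2gy_j)=g\sum_jy_j(2P_{\bar j}-P_j)\ge0 .
\]

In total, \eqref{eq:dual} has expectation at least $\E\sum_nb_nz_n$, where $z_n\ge0$ is the number of units sent to the source in stage $n$, and $z_n=0$ if that stage is not reached.

\textbf{Step 5: the horizon.}
An episode whose last stage is $n$ has length $O(Hb_n)$, and stage $n$ is reached with probability $q^{n-1}$. Since $qh\le1/g$, there is a constant $C_1$ such that the mean length of an episode is at most $C_1H$ and its maximal length is at most $C_1Hq^{-(N-1)}$. Assume $T\ge4C_1H$, and let $N$ be the largest integer with $C_1Hq^{-(N-1)}\le T/4$. Then
\begin{equation}\label{eq:N}
q^{-(N-1)}\ge cT/H,\qquad b_N\le T .
\end{equation}

Run independent episodes back to back. Start no new episode once more than $T/2$ slots have elapsed, or once an episode has reached stage $N$. All episodes end before slot $T$. Without the time limit, Wald's identity bounds the expected total length by $T/4$. By Markov's inequality, stage $N$ is reached with probability at least $1/2$. This probability equals $q^{N-1}$ times the expected number of episodes, so by \eqref{eq:N} that number is at least $cT/H$.

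Let $\pi'$ agree with $\pi^\circ$, except that it sends $i_0$ to AP $2$. Then
\begin{equation}\label{eq:split}
\E\,\Reg_A(T)\ge\E\big[\cost(A)-\cost(\pi^\circ)\big]+\E\big[\cost(\pi^\circ)-\cost(\pi')\big]^+ .
\end{equation}
The first term is nonnegative by Step 4.

\textbf{Step 6: the gain of hindsight.}
With probability at least $1/8$, stage $N$ is reached, its sink is AP $1$, and AP $1$ is the slow AP. On this event $\pi^\circ$ and $\pi'$ have the same backlogs before stage $N$, because $i_0$ has been silent. In the last drain, $\pi^\circ$ pays at least
\[
\frac{w_1b_N}{g^2}\cdot\frac{D_1-1}{2}\ge cHb_N^2 .
\]
From stage $N$ on, all loads of $\pi'$ are below $1$ by Step 3, so its backlogs do not grow. At AP $2$ it holds at most $b_N$, for at most $2\ell_N+b_N$ slots. At AP $1$ it holds at most $b_N/H$, for $O(Hb_N)$ slots. It thus pays $O(b_N^2)$. For large $H$, by \eqref{eq:theta} and \eqref{eq:N}, the second term of \eqref{eq:split} is at least
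\begin{equation}\label{eq:gain}
cHb_N^2=cHq^{-N}b_N^{-\theta}\ge cT\,b_N^{-\theta}\ge cT^{1-\theta}.
\end{equation}

\textbf{Step 7: the cost of a backlog limit.}
Let $B<\infty$, and let $n_0$ be the least $n$ with $wb_n\ge4B$. Then $b_{n_0}=O(B)$. If $n_0\ge N$, then \eqref{eq:gain} already gives regret at least $cTB^{-\theta}$, since $\theta\le1$.

Otherwise consider a stage $n$ with $n_0\le n<N$ and sink $j$. In this stage $Q^\circ_j$ rises by at least $w_jb_n/2$. The controller ends the stage with $B\ge Q_j\ge w_jb_n/2-gw_jz_n$, and so $z_n\ge b_n/(4g)$. By Steps 4 and 5, the first term of \eqref{eq:split} is at least
\[
\frac{cT}{H}\sum_{n=n_0}^{N-1}q^{n-1}b_n^2\ \ge\ \frac{cT}{H}\sum_{n=n_0}^{N-1}b_n^{-\theta}\ \ge\ cT\big(b_{n_0}^{-\theta}-b_N^{-\theta}\big).
\]
The last step uses $b_n^{-\theta}-b_{n+1}^{-\theta}\le\theta\,b_n^{-\theta}\log g$ and \eqref{eq:theta}. Adding the bound $cTb_N^{-\theta}$ from \eqref{eq:gain}, the regret is at least $cTb_{n_0}^{-\theta}\ge cTB^{-\theta}$.

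In all cases the expected regret is at least $cT\min\{T,B\}^{-\theta}$, and $\theta=O(1/H)=O(\sqrt\eps)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{source} L.~E. Chatzieleftheriou, A.~Destounis, G.~Paschos, and I.~Koutsopoulos, ``Blind optimal user association in small-cell networks,'' in \emph{Proc. IEEE INFOCOM}, 2021. arXiv:2101.06495.

\bibitem{kim} H.~Kim, G.~de~Veciana, X.~Yang, and M.~Venkatachalam, ``Distributed $\alpha$-optimal user association and cell load balancing in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~20, no.~1, 2012.

\bibitem{kalntis} M.~Kalntis \emph{et al.}, ``Smooth handovers via smoothed online learning,'' arXiv:2501.08099, 2025.

\bibitem{borodin} A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson, ``Adversarial queuing theory,'' \emph{J. ACM}, vol.~48, no.~1, 2001.

\bibitem{neely} M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.

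\bibitem{andrews} M.~Andrews and L.~Zhang, ``Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data,'' \emph{J. ACM}, vol.~52, no.~5, 2005.

\bibitem{liangNUM} Q.~Liang and E.~Modiano, ``Network utility maximization in adversarial environments,'' in \emph{Proc. IEEE INFOCOM}, 2018. arXiv:1712.08672.

\bibitem{huang} J.~Huang, L.~Golubchik, and L.~Huang, ``Queue scheduling with adversarial bandit learning,'' arXiv:2303.01745, 2023.

\bibitem{dai} Y.~Dai and L.~Huang, ``Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks,'' arXiv:2408.16215, 2024.

\bibitem{chadha} J.~S. Chadha, N.~Garg, A.~Kumar, and V.~N. Muralidhara, ``A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation,'' in \emph{Proc. ACM STOC}, 2009.

\bibitem{stahlbuhk} T.~Stahlbuhk, B.~Shrader, and E.~Modiano, ``Learning algorithms for minimizing queue length regret,'' arXiv:2005.05206, 2020.

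\bibitem{liangQ} Q.~Liang and E.~Modiano, ``Minimizing queue length regret under adversarial network models,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~2, no.~1, 2018.

\bibitem{krishnakumar} G.~Krishnakumar and A.~Sinha, ``Minimizing queue length regret for arbitrarily varying channels,'' preprint, 2025.

\bibitem{lee} J.~Lee and C.~Kim, ``A parameter-free best-of-both-worlds policy for queueing bandits,'' arXiv:2611.02431, 2026.

\bibitem{arora} R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.

\bibitem{anava} O.~Anava, E.~Hazan, and S.~Mannor, ``Online learning for adversaries with memory: Price of past mistakes,'' in \emph{Proc. NIPS}, 2015.

\bibitem{blum} A.~Blum and C.~Burch, ``On-line learning and the metrical task system problem,'' \emph{Machine Learning}, vol.~39, 2000.

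\bibitem{agarwal} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh, ``Online control with adversarial disturbances,'' in \emph{Proc. ICML}, 2019.

\bibitem{karlin} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki, ``Competitive randomized algorithms for nonuniform problems,'' \emph{Algorithmica}, vol.~11, 1994.

\bibitem{kapralov} M.~Kapralov and R.~Panigrahy, ``Prediction strategies without loss,'' in \emph{Proc. NIPS}, 2011.

\bibitem{kumar} P.~R. Kumar and T.~I. Seidman, ``Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems,'' \emph{IEEE Trans. Autom. Control}, vol.~35, no.~3, 1990.

\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.

\bibitem{hazan} E.~Hazan, \emph{Introduction to Online Convex Optimization}, 2nd ed. MIT Press, 2022.

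\end{thebibliography}

\end{document}
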